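# A Short Proof of Root-n Consistency for Robust Multiresponse Regression via the L2 Distance, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the consistency theorem of Lozano, Jiang and Deng for REG-ISE, a robust joint estimator of a regression matrix and an inverse covariance matrix. The theorem is false as printed. We determine exactly when its conclusion holds and give a short proof covering all those cases. The same proof establishes the intended conclusion for every true parameter, once one coefficient of the objective is corrected and the penalties are put on the scale of the loss. It uses one Gaussian integral, Chebyshev's inequality at finitely many points, and a rounding step.

**Keywords:** Robust estimation, multiresponse regression, inverse covariance, L2E, γ-divergence, consistency

## 1. INTRODUCTION

Our subject is the joint estimation of regression coefficients and error precision under a loss that discounts outliers. Lozano, Jiang and Deng [10] derived the REG-ISE objective for this task from the integrated squared error (ISE) [13]. Their Theorem 1 asserts that, in fixed dimension, this objective has a root-n consistent local minimizer. Their proof sketch combines the localization argument of Fan and Li [3] with a linearization, Hessian calculations, the Azuma–Hoeffding inequality and a likelihood argument of Lee and Liu [9].

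Arashi and Sadeghkhani [1, Section 5] recently observed that the population REG-ISE loss is not minimized at the true precision matrix. For their simulations they changed the coefficient of the log-determinant from 1/2 to 1/4. That diagnosis and that correction are theirs. The corrected loss is the case γ = 1 of the γ-divergence [15, 7, 4], which has been used for sparse graphical models [6] and sparse regression [8].

Consistency for such losses is usually obtained by expanding the empirical loss and controlling its random curvature. This is the route of the general theory for density power divergences [2, 5], which recent work on joint models invokes [14]. Lozano and Meinshausen [11] prove restricted strong convexity for a single response, with a fixed scale and bounded predictors. These works also give limit laws or high-dimensional rates, which we do not pursue. For the root-n rate in fixed dimension, less is needed. *The contributions of this note* are the following.

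- We give a necessary and sufficient condition for a root-n consistent local minimizer to exist. It shows that **Theorem 1 of [10] is false as printed**. Unless the true covariance is a multiple of the identity, no tuning sequence rescues it.
- We prove the intended theorem for the corrected objective and for the penalized ISE from which [10] starts. We add no assumption on the design or the true parameters.
- The existence proof applies probability only to values of the loss at finitely many points. It needs no computed gradient or Hessian, no local convexity, no third derivative and no limit theorem.

## 2. MODEL SETUP

Fix the dimensions $p,q$ and a sequence $x_1,x_2,\ldots\in\mathbb R^p$. We observe

$$y_i=\bar B'x_i+\epsilon_i,\qquad i=1,\ldots,n,$$

where the $\epsilon_i$ are independent $\mathcal N(0,\bar\Sigma)$ vectors and $\bar\Sigma=(\bar\sigma_{jk})$ is positive definite. Let $X$ have rows $x_1',\ldots,x_n'$.

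The parameter is $\theta=(B,\Omega)$, with $B=(b_{jk})$ a $p\times q$ matrix and $\Omega=(\omega_{jk})$ positive definite. Its true value is $\bar\theta=(\bar B,\bar\Omega)$, where $\bar\Omega=\bar\Sigma^{-1}$. We identify $\theta$ with the vector of its $d=pq+q(q+1)/2$ free entries. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. As in [10], $\|B\|_1=\sum_{j,k}|b_{jk}|$ and $\|\Omega\|_1=\sum_{j\le k}|\omega_{jk}|$.

For a fixed $a\ge1/4$ and deterministic sequences $\lambda_{1,n},\lambda_{2,n}\ge0$, define

$$
\begin{aligned}
L_a(\theta)={}&-\log\Big[\frac1n\sum_{i=1}^n\exp\Big(-\frac12(y_i-B'x_i)'\Omega(y_i-B'x_i)\Big)\Big]\\
&-a\log|\Omega|+\lambda_{1,n}\|\Omega\|_1+\lambda_{2,n}\|B\|_1 .
\end{aligned}\tag{1}
$$

The printed objective [10, (8)] is $L_{1/2}$, and the corrected objective is $L_{1/4}$.

An objective *has a root-n consistent local minimizer* if some random sequence $\hat\theta_n$ is a local minimizer with probability tending to one and satisfies $\hat\theta_n-\bar\theta=O_p(n^{-1/2})$. Replacing $O_p(n^{-1/2})$ by $o_p(1)$ defines a *consistent* local minimizer.

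## 3. CONSISTENCY OF THE REGULARIZED ESTIMATOR

We first separate the objective into a bounded average, whose mean peaks at the truth, and a deterministic remainder.

### 3.1 Decomposition of the Objective

Put

$$\psi(v,\Omega)=2^{q/2}|\bar\Sigma\Omega|^{1/4}e^{-v'\Omega v/2},\qquad \psi_i(\theta)=\psi(y_i-B'x_i,\Omega),\qquad G=\frac1n\sum_{i=1}^n\psi_i .$$

With $\beta=a-1/4\ge 0$, we have, up to an additive constant,

$$L_a=-\log G+R,\qquad R(\theta)=-\beta\log|\Omega|+\lambda_{1,n}\|\Omega\|_1+\lambda_{2,n}\|B\|_1 .\tag{2}$$

The exponent 1/4 makes $\mathbb E\psi_i(\theta)$ the cosine of the angle in $L_2$ between the model density and the true density. The following lemma, a form of the classical Gaussian affinity calculation, says that this cosine falls off quadratically. Let

$$\mathcal W=\{\Omega:\tfrac12\bar\Omega\preceq\Omega\preceq2\bar\Omega\},$$

which is a compact convex neighborhood of $\bar\Omega$.

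**LEMMA 1.** *Let $\epsilon\sim\mathcal N(0,\bar\Sigma)$. Then $\mathbb E\psi(\epsilon,\bar\Omega)=1$, and there is $c>0$ such that*

$$\mathbb E\psi(\epsilon-\mu,\Omega)\le1-c\big(\|\mu\|^2+\|\Omega-\bar\Omega\|^2\big)\qquad\text{for all }\|\mu\|\le1,\ \Omega\in\mathcal W .$$

The calculation is in Appendix A.

### 3.2 Consistency Results

The hypotheses of [10] are:

**(C1)** $X'X/n$ converges to a positive definite matrix.

**(C2)** Both $\bar B$ and $\bar\Omega$ admit root-n consistent estimators.

In this model, least squares and the inverse residual covariance supply (C2) whenever (C1) holds. Our proofs do not use (C2).

Theorem 1 of [10] claims that, under these hypotheses, $L_{1/2}$ has a root-n consistent local minimizer whenever $\lambda_{1,n},\lambda_{2,n}=o(\sqrt n)$. The correct statement is as follows.

**THEOREM 1.** *Assume (C1) and let $a\ge1/4$. Then $L_a$ has a root-n consistent local minimizer if and only if*

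$$\lambda_{1,n}I-\big(a-\tfrac14\big)\bar\Sigma=O(n^{-1/2})\qquad\text{and}\qquad\lambda_{2,n}\bar B=O(n^{-1/2}).\tag{3}$$

*If $L_a$ has a consistent local minimizer, both left-hand sides in (3) tend to zero.*

Appendix B contains the proof. Taking $a=1/2$ gives the first consequence.

**COROLLARY 1 (failure of the printed statement).** *Under (C1), the printed REG-ISE objective has no consistent local minimizer unless $\bar\Sigma=\sigma^2I$ and $\lambda_{1,n}\to\sigma^2/4$ for some $\sigma^2>0$.*

For example, take $p=q=1$, $x_i=(-1)^i$, $\bar\Sigma=1$ and $\lambda_{1,n}=\lambda_{2,n}=1/n$. All hypotheses of [10] hold, and the conclusion fails.

Besides the coefficient $a$, the scale of the penalties needs attention. The condition $o(\sqrt n)$ suits a loss of order $n$, whereas the loss in (1) is of order one. The penalties must therefore be divided by $n$.

**COROLLARY 2 (the repaired statement).** *Assume (C1), and let $\lambda_{j,n}=\kappa_{j,n}/n$ with $\kappa_{j,n}=O(\sqrt n)$ for $j=1,2$. For every $\bar B$ and $\bar\Sigma$, the objective $L_{1/4}$ has a root-n consistent local minimizer. So does the penalized ISE of [10, (4)],*

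$$\tilde L(\theta)=\frac{|\Omega|^{1/2}}{(4\pi)^{q/2}}-\frac2n\sum_{i=1}^nf_\theta(y_i\mid x_i)+\lambda_{1,n}\|\Omega\|_1+\lambda_{2,n}\|B\|_1,$$

*where $f_\theta(\cdot\mid x)$ is the density of $\mathcal N(B'x,\Omega^{-1})$.*

The first assertion is Theorem 1 with $a=1/4$. The second is derived in Appendix C. Both include the range $\kappa_{j,n}=o(\sqrt n)$.

### 3.3 Insights into the Argument

At distance $r$ from the truth, the drop $G(\bar\theta)-G(\theta)$ has mean at least of order $r^2$ and standard deviation $O(r/\sqrt n)$. At any one point, the mean therefore dominates once $r$ is a large multiple of $n^{-1/2}$. Rounding to a grid of mesh $r/m$ costs only $O(r^2/m^2)$, so a fixed number of points controls the whole boundary of a cube.

Trapping a minimizer by comparing the boundary with the center is the classical device used in [3, 10]. Passing from a finite grid to a uniform bound is familiar from the convexity lemma, as proved by Pollard [12]. Here a crude bound on second derivatives takes the place of convexity.

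The sketch in [10] fails when it applies a likelihood argument to reweighted data. At the truth, the weights $w_i\propto\exp(-\epsilon_i'\bar\Omega\epsilon_i/2)$, normalized to average one, depend on the errors. The square of the $\mathcal N(0,\bar\Sigma)$ density is proportional to the $\mathcal N(0,\bar\Sigma/2)$ density, so

$$\frac1n\sum_iw_i\epsilon_i\epsilon_i'\longrightarrow\frac12\bar\Sigma\qquad\text{almost surely}.$$

The likelihood argument needs the limit $\bar\Sigma$ to cancel its linear term.

## 4. CONCLUDING REMARKS

The conclusion of the REG-ISE theorem holds exactly under (3). For the printed objective, this requires spherical errors and a penalty matched to their unknown variance. For the corrected objective, penalties of size $O(n^{-1/2})$ suffice. Our negative result concerns joint consistency. It does not address estimation of $B$ alone or the empirical comparisons in [10].

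## APPENDIX

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, on the errors, or on the integer $t$ introduced below.

## A. PROOF OF LEMMA 1

Choose $M$ with $MM'=\bar\Sigma$ and $M'\Omega M=\operatorname{diag}(s_1,\ldots,s_q)$. Since $\Omega\in\mathcal W$, each $s_j$ lies in $[1/2,2]$. Write $\epsilon=M\xi$ and $\mu=M\nu$, so that $\xi$ is standard normal. Completing the square gives

$$\mathbb E\,e^{-s_j(\xi_j-\nu_j)^2/2}=(1+s_j)^{-1/2}\exp\Big(-\frac{s_j\nu_j^2}{2(1+s_j)}\Big).$$

Because $|\bar\Sigma\Omega|=\prod_js_j$, it follows that

$$\mathbb E\psi(\epsilon-\mu,\Omega)=\prod_{j=1}^q\Big[1-\Big(\frac{s_j-1}{s_j+1}\Big)^2\Big]^{1/4}\exp\Big(-\frac{s_j\nu_j^2}{2(1+s_j)}\Big).$$

This equals 1 at $(\mu,\Omega)=(0,\bar\Omega)$. By $1-u\le e^{-u}$, it is at most $e^{-S/36}$, where

$$S=\sum_j(s_j-1)^2+\|\nu\|^2=\|\bar\Sigma^{1/2}(\Omega-\bar\Omega)\bar\Sigma^{1/2}\|^2+\mu'\bar\Omega\mu .$$

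On the stated domain $S$ is bounded, so $e^{-S/36}\le1-cS$. Finally, $S\ge c(\|\Omega-\bar\Omega\|^2+\|\mu\|^2)$. ∎

## B. PROOF OF THEOREM 1

Put $z_i=1+\|x_i\|$. For large $n$, (C1) gives

$$\frac1nX'X\succeq cI,\qquad\frac1n\sum_{i\le n}z_i^2\le K,\qquad\max_{i\le n}z_i=o(\sqrt n).\tag{4}$$

For the last claim, $\tau_n=\operatorname{tr}(X'X/n)$ converges, so $\|x_n\|^2/n=\tau_n-\frac{n-1}n\tau_{n-1}\to0$. Hence also $\max_{i\le n}\|x_i\|^2/n\to0$.

Each partial derivative of $\psi$ is $e^{-v'\Omega v/2}$ times a polynomial in $v$ whose coefficients are continuous in $\Omega$. It is therefore bounded on $\mathbb R^q\times\mathcal W$. By the chain rule, whenever $\Omega\in\mathcal W$,

$$0<\psi_i\le K,\qquad\|\nabla\psi_i\|\le Kz_i,\qquad\|\nabla^2\psi_i\|\le Kz_i^2 .\tag{5}$$

Thus $G$ and its first and second partial derivatives are bounded there by a constant $K_0$, whatever the errors are.

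### B.1 Sufficiency

Fix a positive integer $t$ and set

$$r=t/\sqrt n,\qquad Q_t=\{\theta:\|\theta-\bar\theta\|_\infty\le r\},\qquad\Delta(\theta)=G(\bar\theta)-G(\theta).$$

By (4), once $n$ is large, every $\theta\in Q_t$ has $\Omega\in\mathcal W$ and $\|(B-\bar B)'x_i\|\le1$ for all $i\le n$.

**Step 1: one boundary point.** Let $\theta\in\partial Q_t$. Average Lemma 1 over $\mu=(B-\bar B)'x_i$ and use (4) to bound the mean of $\Delta(\theta)$. Use independence and (5) to bound its variance. For a constant $c_0>0$, this gives

$$\mathbb E\Delta(\theta)\ge3c_0r^2,\qquad\operatorname{Var}\Delta(\theta)\le\frac K{n^2}\sum_iz_i^2r^2\le\frac{Kr^2}n .$$

By Chebyshev's inequality,

$$P\{\Delta(\theta)<2c_0r^2\}\le K/t^2.\tag{6}$$

**Step 2: rounding.** Fix an integer $m\ge1$, independent of $n$ and $t$, with $dK_0/(2m^2)\le c_0$. Put $h=r/m$. The grid $\bar\theta+h\mathbb Z^d$ has at most $(2m+1)^d$ points on $\partial Q_t$. By (6), with probability at least $1-K/t^2$ we have $\Delta\ge2c_0r^2$ at all of them.

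Take any $\theta\in\partial Q_t$, and suppose its $k$th coordinate lies strictly between two consecutive grid values. Let $e_k$ be the $k$th coordinate vector. The function

$$s\longmapsto\Delta(\theta+se_k)-K_0s^2/2$$

is concave on the corresponding interval, so it attains its minimum at an endpoint. We can therefore round this coordinate, up or down, while increasing $\Delta$ by at most $K_0h^2/2$.

Round the coordinates in turn. A coordinate at distance $r$ from its true value is already on the grid and does not move, so we end at a grid point of $\partial Q_t$. The total increase is at most $dK_0h^2/2\le c_0r^2$. Hence

$$P\big\{\Delta\ge c_0r^2\text{ on all of }\partial Q_t\big\}\ge1-K/t^2 .\tag{7}$$

**Step 3: the penalty.** We claim that (3) implies

$$R(\theta)-R(\bar\theta)\ge-Kr/\sqrt n\qquad\text{on }Q_t.\tag{8}$$

The term $\lambda_{2,n}\|B\|_1$ is minimized at $\bar B$ if $\bar B=0$. Otherwise it has Lipschitz constant $O(n^{-1/2})$. If $\beta=0$, the term $\lambda_{1,n}\|\Omega\|_1$ also has Lipschitz constant $O(n^{-1/2})$, and (8) follows.

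If $\beta>0$, then (3) says that $\beta\bar\Sigma=\ell I$ and $\lambda_{1,n}=\ell+O(n^{-1/2})$ for some $\ell>0$. Up to a term with Lipschitz constant $O(n^{-1/2})$, the part of $R$ involving $\Omega$ is

$$\ell\|\Omega\|_1-\beta\log|\Omega|\ \ge\ \beta\big(\operatorname{tr}(\bar\Sigma\Omega)-\log|\Omega|\big).$$

Equality holds at the diagonal matrix $\bar\Omega$. The right side is minimized there, because $s-\log s\ge1$ for each eigenvalue $s$ of $\bar\Sigma\Omega$. This proves (8).

**Step 4: conclusion.** Since $\log u\ge1-1/u$, on the event in (7) every $\theta\in\partial Q_t$ satisfies

$$L_a(\theta)-L_a(\bar\theta)\ge\frac{\Delta(\theta)}{G(\bar\theta)}-\frac{Kr}{\sqrt n}\ge\frac1n\Big(\frac{c_0}{K_0}t^2-Kt\Big).$$

This is positive when $t$ exceeds a constant.

Let $T_n$ be the least positive integer $t$ such that $Q_t$ lies in the parameter space and $L_a>L_a(\bar\theta)$ on $\partial Q_t$. Set $T_n=\infty$ if there is none. We have shown that $\limsup_nP(T_n>t)\le K/t^2$ for all large $t$.

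When $T_n$ is finite, let $\hat\theta_n$ be the lexicographically first minimizer of $L_a$ on the compact cube $Q_{T_n}$. Otherwise set $\hat\theta_n=\bar\theta$. With probability tending to one, $T_n$ is finite, and then $\hat\theta_n$ is interior to the cube and hence a local minimizer. Moreover, $\sqrt n\|\hat\theta_n-\bar\theta\|_\infty\le T_n=O_p(1)$. ∎

### B.2 Necessity

By Lemma 1, each $\mathbb E\psi_i$ has a local maximum of value 1 at $\bar\theta$. The bounds (5) allow differentiation under the expectation, so $\mathbb E\nabla\psi_i(\bar\theta)=0$. Chebyshev's inequality, with (4) and (5), now gives

$$G(\bar\theta)=1+O_p(n^{-1/2}),\qquad\nabla G(\bar\theta)=O_p(n^{-1/2}).$$

Let $\hat\theta_n$ be a root-n consistent local minimizer. Since $G$ and $\nabla G$ are uniformly Lipschitz near $\bar\theta$, we get $\nabla\log G(\hat\theta_n)=O_p(n^{-1/2})$.

Consider a coordinate in which $\bar\theta$ is nonzero. With probability tending to one, $\hat\theta_n$ has the same sign there. The corresponding partial derivative of $L_a$ then exists and vanishes at $\hat\theta_n$. By (2), that partial derivative of $R$ is $O_p(n^{-1/2})$. Using $\hat\Omega_n^{-1}=\bar\Sigma+O_p(n^{-1/2})$, we obtain

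$$
\begin{aligned}
\lambda_{2,n}&=O(n^{-1/2})&&\text{if }\bar B\ne0,\\
\lambda_{1,n}-\beta\bar\sigma_{jj}&=O(n^{-1/2})&&\text{for all }j,\\
\lambda_{1,n}\operatorname{sign}(\bar\omega_{jk})-2\beta\bar\sigma_{jk}&=O(n^{-1/2})&&\text{if }j\ne k,\ \bar\omega_{jk}\ne0.
\end{aligned}\tag{9}
$$

Here $O_p$ has become $O$ because the left sides are deterministic.

If $\beta=0$, this gives (3). If $\beta>0$, it remains to show that $\bar\Sigma$ is diagonal. By the second line of (9), $\lambda_{1,n}$ has a positive limit. The third line then gives $\bar\sigma_{jk}\bar\omega_{jk}>0$ whenever $j\ne k$ and $\bar\omega_{jk}\ne0$. On the other hand, $\bar\Sigma\bar\Omega=I$ and the Cauchy–Schwarz inequality give

$$\sum_{k\ne j}\bar\sigma_{jk}\bar\omega_{jk}=1-\bar\sigma_{jj}\bar\omega_{jj}\le0 .$$

Hence $\bar\Omega$ and $\bar\Sigma$ are diagonal, and (3) follows.

If $\hat\theta_n$ is only consistent, the same argument applies with $o_p(1)$ and $o(1)$ in place of $O_p(n^{-1/2})$ and $O(n^{-1/2})$. This proves the last assertion of the theorem. ∎

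## C. PROOF OF COROLLARY 2

Only $\tilde L$ remains. Put $u=|\bar\Sigma\Omega|^{1/4}$ and $g=G(\bar\theta)$. The unpenalized part of $\tilde L$ equals $(4\pi)^{-q/2}|\bar\Omega|^{1/2}\,(u^2-2uG)$, and

$$\big(u^2-2uG(\theta)\big)-(1-2g)=2u\Delta(\theta)+(u-g)^2-(1-g)^2 .$$

On $\mathcal W$ we have $u\ge2^{-q/4}$. Lemma 1 and (5) give $\mathbb E(1-g)^2\le K/n$, so $(1-g)^2\le t/n$ with probability at least $1-K/t$. The penalties have Lipschitz constant $O(n^{-1/2})$.

Combining these facts with (7), for large $n$ and with probability at least $1-K/t$,

$$\tilde L(\theta)-\tilde L(\bar\theta)\ge(ct^2-Kt)/n\qquad\text{for all }\theta\in\partial Q_t.$$

The construction in Step 4 of Appendix B.1 now yields a root-n consistent local minimizer. ∎
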